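# Multivariate Rough Volatility in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dugo, Giorgio and Pigato estimate the multivariate fractional Ornstein–Uhlenbeck process by the Generalized Method of Moments. They obtain local consistency and asymptotic normality for a fixed number $N$ of components, when the Hurst exponents are below $3/4$ and no two add up to one. We prove finite-sample bounds for the global minimizer that hold for every $N$. If the moments are computed on increments and the cross-covariances receive weight $1/N$, each parameter estimate is normal up to a Wasserstein error $O(n^{-1/2})$. This holds for all Hurst exponents and all admissible correlations, with a constant that does not depend on $N$. All $N(N+2)$ parameters are estimated simultaneously at the minimax rate $\sqrt{\log N/n}$.

The choice of weights matters. With equal weights and generic independent, identically distributed components, the estimator is consistent if and only if $N=o(n)$, and satisfies the central limit theorem if and only if $N=o(\sqrt n)$. For fixed $N$ we also establish the non-Gaussian limit that was expected when a Hurst exponent exceeds $3/4$.

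## 1 Introduction

We study inference for the multivariate fractional Ornstein–Uhlenbeck (mfOU) process, constructed in Dugo et al. (2024a) and proposed for systems of log-volatilities in Dugo et al. (2024b). Its components follow the fractional volatility model of Comte and Renault (1998) and Gatheral et al. (2018).

Proposition 3 of Dugo et al. (2024b) concerns a Generalized Method of Moments (GMM) estimator of all the parameters. For fixed dimension $N$, it gives consistency when $H_i+H_j\ne1$ for all $i,j$ and the search starts near the true value. It gives asymptotic normality when also $\max_iH_i<3/4$. The application in that paper has 528 parameters, 3641 moment conditions and about 5600 dates, and its simulations show errors that grow with $N$. It is therefore natural to ask how large the system may be.

In dimension one, moment estimators are studied by Hu et al. (2019), Haress and Hu (2021) and Wang et al. (2023). Bibinger et al. (2025) treat multivariate fractional Brownian motion (mfBm) in fixed dimension. In high dimension, Marushkevych and Wallbrink (2026) estimate a sparse drift matrix from continuous observations, with independent noises and one known Hurst exponent. Zhai et al. (2026) give Gaussian approximations for sample covariance matrices under long memory. We know of no result on the joint estimation of the mfOU parameters with growing $N$.

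That many nuisance parameters or many moments can bias an estimator is classical (Neyman and Scott, 1948; Han and Phillips, 2006). The bias found below comes from what Han and Phillips identify as the noise part of the GMM criterion.

**Contribution:** We show that the effect of the dimension is governed by the single number
$$D=1+\frac{\lambda N}{1+\lambda N\varepsilon^2},$$
where $\lambda$ is the weight of the cross-covariances and $\varepsilon$ is the largest coherence between two components.

Our main result, Proposition 2, bounds the error of each parameter by a multiple of $\sqrt{D/n}$. For increments, or for rough components, it bounds the distance to normality by a multiple of $D/\sqrt n$. The choice $\lambda=1/N$ gives $D\le2$, so that these bounds are free of the dimension. Proposition 3 shows that the order $D/\sqrt n$ is attained. Proposition 4 returns to fixed $N$ and general weights, and gives the limit law for every $H\in(0,1)^N$. None of these results assumes identification, a good starting point, or $H_i+H_j\neq1$.

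We use several known devices: differencing to remove long memory (Istas and Lang, 1997), elimination of linear parameters (Golub and Pereyra, 1973), and control of a large Hessian through its diagonal blocks, as in panel models (Fernández-Val and Weidner, 2016).

**Outline:** Section 2 recalls the model. Section 3 defines the estimator and states the results. Section 4 concludes. The proofs are in the Appendix.

## 2 The Model

The stationary mfOU process is
$$Y^i_t=\mu_i+\nu_i\int_{-\infty}^te^{-\alpha_i(t-u)}dW^{H_i}_u,\qquad i=1,\dots,N,$$
where $W^H$ is a mfBm with correlation parameters $\rho_{ij}$ and asymmetry parameters $\eta_{ij}$. We observe $Y_0,\dots,Y_n$. Any other fixed time step reduces to this one by rescaling $\alpha$ and $\nu$.

Write $H_{ij}=H_i+H_j$, $\xi_i=(\alpha_i,H_i)$ and $\mathrm i=\sqrt{-1}$. By the spectral representation of the mfBm (Amblard et al., 2013), $Y$ has spectral density
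$$B_{ij}\frac{x^{1-H_{ij}}}{(\alpha_i+\mathrm ix)(\alpha_j-\mathrm ix)},\qquad x>0,$$
with conjugate values at $-x$. The admissible matrices $B$ are the Hermitian positive semidefinite ones with positive diagonal. If $H_{ij}\ne1$ or $i=j$,
$$B_{ij}=\frac{\nu_i\nu_j\Gamma(H_{ij}+1)}{2\pi}\Big(\rho_{ij}\sin\frac{\pi H_{ij}}2+\mathrm i\,\eta_{ij}\cos\frac{\pi H_{ij}}2\Big).$$
We use the $p=N(N+2)$ coordinates
$$\theta=\big((\xi_i)_i,(b_{ij})_{i\le j}\big),\qquad b_{ii}=B_{ii},\qquad b_{ij}=(\operatorname{Re}B_{ij},\operatorname{Im}B_{ij})\quad(i<j).$$
In these coordinates the model is smooth across $H_{ij}=1$. The parameters $\nu_i$ and $\rho_{ij}$ are smooth functions of a few coordinates, and so is $\eta_{ij}$ when $H_{ij}\ne1$. Consistency and asymptotic normality pass to them by the delta method. We define the coherences
$$C_{ij}=B_{ij}/\sqrt{B_{ii}B_{jj}},\qquad \varepsilon=\max_{i\ne j}|C_{ij}|\le1.$$

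We work either with levels, $X_t=Y_t-\mu$ (the case $d=0$), or with increments, $X_t=Y_t-Y_{t-1}$ (the case $d=1$). Then
$$\gamma_{ij}(k):=\mathbb E X^i_{t+k}X^j_t=2\operatorname{Re}(B_{ij}I_k),\qquad I_k=\int_0^\infty\frac{e^{\mathrm ikx}(2-2\cos x)^d\,x^{1-H_{ij}}}{(\alpha_i+\mathrm ix)(\alpha_j-\mathrm ix)}\,dx.\tag{1}$$

## 3 Estimation method

### 3.1 Parameter identification

Fix a finite set of nonnegative lags $\mathcal L\supset\{0,\dots,5\}$. The set $\{0,\dots,5,20,50\}$ of Dugo et al. (2024b) qualifies. Fix also a compact rectangle $\mathcal K\subset(0,\infty)\times(0,1)$.

The vector $\gamma(\theta)$ consists of the blocks $\gamma_{ii}=(\gamma_{ii}(k))_{k\in\mathcal L}$ and $\gamma_{ij}=(\gamma_{ij}(k))_{k\in\pm\mathcal L}$, $i<j$. By (1),
$$\gamma_{ij}=A_{ij}(\xi)\,b_{ij},$$
where the real matrix $A_{ij}$ is an analytic function of $(\xi_i,\xi_j)$.

The vector $\hat\gamma$ contains the corresponding sample covariances, each an average of $n-|k|$ products. When $d=0$, the mean $\mu$ is replaced by the average of $Y_1,\dots,Y_n$. The GMM estimator is any measurable global minimizer
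$$\hat\theta\in\arg\min_\theta\,(\hat\gamma-\gamma(\theta))^T\mathcal W(\hat\gamma-\gamma(\theta)),\tag{2}$$
over $\xi\in\mathcal K^N$ and unconstrained $b$. For $d=0$ this is the criterion of Dugo et al. (2024b).

**Proposition 1.** *There is $c>0$ such that, for all $\xi,\xi'\in\mathcal K^N$ and all $b,b'$:*

*I. $|A_{ij}(\xi)b|\ge c|b|$ for $i\le j$;*

*II. $|A_{ii}(\xi')b'-A_{ii}(\xi)b|\ge c|b|\,|\xi_i'-\xi_i|$;*

*III. if $\mathcal L\supset\{0,\dots,8\}$ and $i<j$, then*
$$|A_{ij}(\xi')b'-A_{ij}(\xi)b|\ge c|b|\big(|\alpha_i'-\alpha_i|+|\alpha_j'-\alpha_j|+|H_{ij}'-H_{ij}|\big).$$

The proof is in Appendix A. Let $\theta_0$ be the true parameter. By I and II, for each $N$ there is a constant $K_N$ with
$$|\theta-\theta_0|\le K_N|\gamma(\theta)-\gamma(\theta_0)|.\tag{3}$$
In particular the Jacobian $J=\partial_\theta\gamma(\theta_0)$ has full column rank. We set
$$G=(J^T\mathcal WJ)^{-1}J^T\mathcal W,\qquad\Sigma=G\,\Gamma\,G^T,$$
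where $\Gamma$ is the long-run covariance matrix of $\hat\gamma$, given after (7) below.

### 3.2 Asymptotic theory

We take $\mathcal W$ deterministic and block diagonal, with blocks $\mathcal W_{ii}$ for the autocovariances and $\lambda\mathcal W_{ij}$ for the cross-covariances, where $0<\lambda\le1$. Let $N\ge2$ and $n\ge2\max\mathcal L$.

**Assumption.** For a constant $K_0\ge2$, the following hold.

- **(A1)** Each true $\xi_i$ lies in $\mathcal K$, at distance at least $1/K_0$ from its boundary. The numbers $B_{ii}$ and the eigenvalues of the symmetric matrices $\mathcal W_{ij}$ lie in $[1/K_0,K_0]$.
- **(A2)** Either $d=1$, and we set $\kappa=0$; or $d=0$ and $\max_iH_i\le\bar H$ for a fixed $\bar H\in(0,\frac34)\setminus\{\frac12\}$, and we set $\kappa=(2\bar H-1)_+$.
- **(A3)** Either $\lambda N\varepsilon^2\le K_0$; or $\mathcal L\supset\{0,\dots,8\}$ and, for each $i$, we have $|C_{ij}|\ge\varepsilon/K_0$ for all but at most $N/3$ indices $j\ne i$.

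Conditions (A2) and (A3) hold automatically when $d=1$ and $\lambda=1/N$. Below, $K$ and $c$ denote positive constants depending only on $\mathcal K$, $K_0$, $\mathcal L$ and $\bar H$. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm and $d_W$ for the Wasserstein-1 distance.

**Proposition 2.** *Let the Assumption hold, and let $D=1+\lambda N/(1+\lambda N\varepsilon^2)$.*

*I. For $2\le q\le8n^{1-2\kappa}$,*
$$\max_{a\le p}\|\hat\theta_a-\theta_{0,a}\|_q\le K\sqrt{qD/n}.$$
*If $\log N\le n^{1-2\kappa}$, then $\mathbb E|\hat\theta-\theta_0|_\infty\le K\sqrt{D\log N/n}$.*

*II. For every $v\in\mathbb R^p$ with $|v|_1\le1$,*
$$d_W\Big(\sqrt n\,v^T(\hat\theta-\theta_0),\ \mathcal N(0,v^T\Sigma v)\Big)\le K\,\frac{D+\sqrt D\,n^\kappa}{\sqrt n}.$$

*III. If $C\succeq I/K_0$, then $\min_a\Sigma_{aa}\ge c$. If moreover $\kappa=0$, then for every rectangle $E\subset\mathbb R^p$,*
$$\Big|\mathbb P\big(\sqrt n(\hat\theta-\theta_0)\in E\big)-\mathbb P\big(\mathcal N(0,\Sigma)\in E\big)\Big|\le K\Big(\frac{D^2\log^5(nN)}n\Big)^{1/4}.$$

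The proof is in Appendix B. The main cases are the following.

| Weight | Coherences | $D$ | Bound in II tends to zero |
|---|---|---|---|
| $\lambda=1/N$ | arbitrary | $\le2$ | for any growth of $N$ |
| $\lambda=1$ | second alternative of (A3), $\varepsilon>0$ fixed | $\le1+\varepsilon^{-2}$ | for any growth of $N$ |
| $\lambda=1$ | $\varepsilon^2\le K_0/N$ | $\asymp N$ | for $N=o(\sqrt n)$ |

In the first two cases, part III gives a normal approximation of the whole parameter vector whenever $\log N=o(n^{1/5})$.

**Remark.** The proof of part I rests on a pathwise inequality. Part I therefore also holds for data-dependent $\mathcal W_{ij}$ that satisfy (A1).

### 3.3 Dimensionality

The next result shows that these bounds have the right order.

**Proposition 3.**

*I. For $N\ge3$, every estimator $\tilde\theta$ satisfies*
$$\sup_{\theta_0}\mathbb E|\tilde\theta-\theta_0|_\infty\ge c\min\big(1,\sqrt{\log N/n}\big),$$
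*where the supremum is over the parameters satisfying (A1) with $C=I$.*

*II. For Lebesgue-almost every $\xi^*\in(0,\infty)\times(0,\frac12)$ the following is true. Let the Assumption hold with $d=0$ and $\bar H<\frac12$. Let $\xi_{0,i}=\xi^*$ and $B_{ii}=1$ for all $i$, and $\mathcal W_{ij}=I$ for $i<j$. There are $c_*,D_*,n_*>0$, depending only on $\xi^*,\mathcal K,K_0,\mathcal L,\bar H$, such that for $D\ge D_*$ and $n\ge n_*$,*
$$\max_i\|\hat\xi_i-\xi^*\|_2\ge c_*\min(1,D/n).$$
*If in addition $D\le c_*n$, then*
$$\max_i|\mathbb E\hat\xi_i-\xi^*|\ge c_*D/n,$$
*so the order $D/\sqrt n$ in Proposition 2-II is attained.*

*III. In the setting of II, let $C=I$, $\lambda=1$ and $N=N_n$. Then $\hat\xi_i$ is consistent for every choice of $i=i_n$ if and only if $N=o(n)$. The vector $\sqrt n(\hat\xi_i-\xi^*)$ is asymptotically centered normal, with the covariance given by $\Sigma$, for every such choice if and only if $N=o(\sqrt n)$.*

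The proof is in Appendix C. Part III covers the first-step weight $\mathcal W=I$ of Dugo et al. (2024b). It also covers the population version $\operatorname{diag}(\Gamma)^{-1}$ of their second-step weight, whose cross blocks are here a common multiple of the identity.

### 3.4 Fixed dimension and long memory

For fixed $N$ we can allow general random weights and drop (A2) and (A3). Let $H^*=\max_iH_i$ and $\varphi(x)=(e^{\mathrm ix}-1)/(\mathrm ix)$. Put $B_x=B$ for $x>0$ and $B_x=\bar B$ for $x<0$. Let $Z$ be a Hermitian Gaussian random measure with $\mathbb E\,Z(dx)Z(dx)^*=B_x\,dx$.

**Proposition 4.** *Fix $N$, and let each $\xi_{0,i}$ be interior to $\mathcal K$. Use in (2) any weights $\mathcal W_n$ converging in probability to a positive definite $\mathcal W$. Then $\hat\theta$ is consistent, and:*

*I. If $d=1$ or $H^*<\frac34$, then $\sqrt n(\hat\theta-\theta_0)\overset d\to\mathcal N(0,\Sigma)$.*

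*II. If $d=0$ and $H^*=\frac34$, then $\sqrt{n/\log n}\,(\hat\theta-\theta_0)$ has a centered Gaussian limit.*

*III. If $d=0$ and $H^*>\frac34$, then $n^{2-2H^*}(\hat\theta-\theta_0)\overset d\to G\mathcal Z$. Here $\mathcal Z_{ij}(k)=0$ unless $H_i=H_j=H^*$, in which case*
$$\alpha_i\alpha_j\mathcal Z_{ij}(k)=\iint\varphi(x+y)|xy|^{\frac12-H^*}Z_i(dx)Z_j(dy)-L_iL_j,\qquad L_i=\int\varphi(x)|x|^{\frac12-H^*}Z_i(dx),$$
*with the double integral in the Wiener–Itô sense. If $\mathcal W$ is diagonal, $G\mathcal Z$ is not Gaussian.*

The proof is in Appendix D. Part III confirms the expectation stated after Proposition 3 of Dugo et al. (2024b). It uses the rescaling argument of Dobrushin and Major (1979), and $\mathcal Z$ is a matrix version of the limit in Hosking (1996).

## 4 Conclusion

With increments and weight $1/N$ on the cross-covariances, the GMM estimator of each mfOU parameter is $\sqrt n$-consistent and asymptotically normal, whatever the dimension, the Hurst exponents and the correlations. Equal weights also work for strongly correlated systems. For independent components they can fail once $N$ reaches order $\sqrt n$.

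Our results concern a fixed time step and the global minimizer, and we do not claim that $\Sigma$ is the efficient covariance. For growing $N$, we leave open the normal approximation with estimated weights, and the case of equal weights outside (A3).

## Appendix A. Identification

*Proof of Proposition 1.* Fix a block. Write $\sigma=(\alpha,\beta,h)=(\alpha_i,\alpha_j,H_{ij})$, and write $B$ for the scalar $B_{ij}$. In a diagonal block, $\alpha=\beta$ and $B$ is real. For a real polynomial $P$, put
$$\Lambda(P)=2\operatorname{Re}\Big[B\int_0^\infty\frac{P(e^{\mathrm ix})\,x^{1-h}}{(\alpha+\mathrm ix)(\beta-\mathrm ix)}dx\Big].$$
By (1), $\Lambda(P_0R)$ is a fixed linear combination of the entries of the block in the following cases.

- In a diagonal block: $P_0=(1-z)^d$ and $\deg R\le5$. For $d=1$, use $\gamma(0)=2\Lambda(1-z)$ and $\gamma(k)=-\Lambda(z^{k-1}(1-z)^2)$ for $k\ge1$.
- In a cross block: $P_0=(1-z)^{2d}$ and $\deg R\le4$, or $\deg R\le7$ under the hypothesis of III.

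Let $S_\sigma(y)=(\alpha-y)(\beta+y)$ and $B^\pm=\operatorname{Re}(Be^{\mp\mathrm i\pi h/2})$. If $P(e^{-\alpha})=0$, the pole at $\mathrm i\alpha$ is removable. Since $0<h<2$, we can rotate the contour to the positive imaginary axis:
$$\Lambda(P)=-2B^+\int_0^\infty P(e^{-y})\frac{y^{1-h}}{S_\sigma(y)}\,dy.\tag{4}$$
Passing to negative lags exchanges $\alpha$ with $\beta$, and $B^+$ with $B^-$. Moreover,
$$B^++B^-=2\operatorname{Re}B\,\cos\tfrac{\pi h}2,\qquad B^+-B^-=2\operatorname{Im}B\,\sin\tfrac{\pi h}2.\tag{5}$$
Hence $B^+=B^-=0$ and $B\ne0$ force $h=1$ and $B$ real. We call this the Markov case. There the residue theorem gives
$$\Lambda(P)=2\pi BP(e^{-\alpha})/(\alpha+\beta).$$
Thus $\Lambda(P_0)\ne0$ and $e^{-\alpha}=\Lambda(zP_0)/\Lambda(P_0)$. Negative lags give $\beta$ in the same way.

*(I).* Suppose the block vanishes. Then (4) with $R=z-e^{-\alpha}$ gives $B^+=0$, because the integrand is positive. Likewise $B^-=0$. The block does not vanish in the Markov case, so $B=0$. Compactness gives I.

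*(II) and (III).* We use Descartes' rule in the following form. A nonzero function $F(y)=\sum_lp_l(\log y)y^{a_l}$, with polynomials $p_l$ and distinct $a_l$, has fewer than $\sum_l(1+\deg p_l)$ positive zeros.

Set $m=3$ for a diagonal block and $m=5$ for a cross block. Suppose that $\sum_l(1+\deg p_l)\le m+1$, that $w>0$, and that
$$\int_0^\infty R_1(e^{-y})w(y)F(y)\,dy=0\quad\text{whenever }\deg R_1\le m.\tag{$*$}$$
Then $F\equiv0$, since otherwise we could choose $R_1(e^{-y})$ with the same sign changes as $F$.

*Injectivity.* Let $(\sigma,B)$ and $(\sigma',B')$ give the same block, with $B\ne0$. Take $R=(z-e^{-\alpha})(z-e^{-\alpha'})R_1$. By (4), $(*)$ holds with
$$w=P_0(e^{-y})\frac{(e^{-y}-e^{-\alpha})(e^{-y}-e^{-\alpha'})}{S_\sigma S_{\sigma'}},\qquad F=B^+y^{1-h}S_{\sigma'}-B'^+y^{1-h'}S_\sigma.$$
The function $F$ contains at most six powers of $y$, and at most four in a diagonal block. So $F\equiv0$.

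If $B^+\neq0$, the behavior at $0$ gives $h=h'$, and comparing roots gives $\sigma=\sigma'$. The case $B^-\ne0$ is symmetric. Otherwise $B'^\pm=0$, and $B'\neq0$ by I. Both points are then Markov, and again $\sigma=\sigma'$. In all cases I gives $B=B'$.

*Injectivity of the differential.* Let the block have zero derivative in a direction $(\dot\sigma,\dot B)$, at a point with $B\ne0$. Take $R=(z-e^{-\alpha})^2R_1$. Differentiate the definition of $\Lambda(P_0R)$ with the polynomial held fixed, and then rotate the contour. This gives $(*)$ with
$$w=P_0(e^{-y})\frac{(e^{-y}-e^{-\alpha})^2y^{1-h}}{S_\sigma^2},\qquad F=(\dot B^+-B^+\dot h\log y)S_\sigma-B^+\big(\dot\alpha(\beta+y)+\dot\beta(\alpha-y)\big),$$
where $\dot B^\pm$ is the total derivative of $B^\pm$. Now $F$ is a combination of $y^l$ and $y^l\log y$ for $l\in\{0,1,2\}$, and only $l\in\{0,2\}$ occur in a diagonal block. So $F\equiv0$.

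If $B^+\ne0$, the logarithmic terms give $\dot h=0$, and evaluation at $y=\alpha$ and $y=-\beta$ gives $\dot\alpha=\dot\beta=0$. The case $B^-\neq0$ is symmetric. In the Markov case we obtain $\dot B^\pm=0$, so $\dot h=0$ and $\operatorname{Im}\dot B=0$ by (5). The direction is then tangent to the Markov family, where the formulas above give $\dot\alpha=\dot\beta=0$. In all cases I gives $\dot B=0$.

*Conclusion.* By homogeneity take $|b|=1$. If II or III failed, there would be sequences with
$$|A(\sigma'_l)b'_l-A(\sigma_l)b_l|=o(|\sigma_l'-\sigma_l|).$$
By I the $b_l'$ are bounded. Along a subsequence both sequences of parameters converge, and the limits agree by injectivity. Dividing by the distance between $(\sigma_l',b_l')$ and $(\sigma_l,b_l)$ then produces a unit vector in the kernel of the differential, a contradiction. ∎

## Appendix B. Asymptotic theory for the GMM estimator

### B.1 Sample covariances

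For $k\ge d+1$, rotate the integral in (1) to the ray $\arg z=\pi/4$. On this ray the denominator has modulus at least $\alpha_i\alpha_j/\sqrt2$, and
$$|e^{\mathrm ikz}(2-2\cos z)^d|\le|z|^{2d}e^{-(k-d)|z|/\sqrt2}.$$
Negative lags are symmetric, so
$$|\gamma_{ij}(k)|\le K|C_{ij}|(1+|k|)^{H_{ij}-2-2d}.\tag{6}$$
Under (A2) the exponent is at most $-\omega$, where $\omega=2$ if $d=1$ and $\omega=2-2\bar H$ if $d=0$. Note that $\omega>\frac12$, $\omega\ne1$ and $\kappa=(1-\omega)_+$.

Let $r=\hat\gamma-\gamma(\theta_0)$. Let $r^\circ$ be the same vector computed with the true mean, so that $r=r^\circ$ when $d=1$. By Isserlis' formula, $\Gamma_n=n\operatorname{Cov}(r^\circ)$ has entries
$$n\operatorname{Cov}\big(r^\circ_{ij}(k),r^\circ_{lm}(k')\big)=\sum_{t\in\mathbb Z}c_n(t)\big[\gamma_{il}(t+k-k')\gamma_{jm}(t)+\gamma_{im}(t+k)\gamma_{jl}(t-k')\big].\tag{7}$$
The counting factors satisfy $|c_n(t)-1|\le K\min(1,(1+|t|)/n)$ and vanish for $|t|\ge n$. The matrix $\Gamma$ is defined by setting $c_n=1$. By (6), the entries of $\Gamma_n-\Gamma$ are at most $Kn^{2\kappa-1}$ in absolute value.

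Write $(X^i_t)_{t\le n}=R_ig$ for a single standard Gaussian vector $g$. By (6), the matrix $T_i=R_iR_i^T$ satisfies $\|T_i\|_{\rm op}\le Kn^\kappa$ and $\|T_i\|_{\rm HS}^2\le Kn$. We have
$$\sqrt n\,r^\circ_{ij}(k)=g^TFg-\operatorname{tr}F,$$
where $F$ is the symmetric part of $\sqrt n(n-|k|)^{-1}R_i^TSR_j$ and $S$ is a shift matrix. Since $\|R_i^TSR_j\|_{\rm HS}^2\le\|T_i\|_{\rm HS}\|T_j\|_{\rm HS}$,
$$\|F\|_{\rm HS}\le K,\qquad\|F\|_{\rm op}\le Kn^{\kappa-1/2}.\tag{8}$$

We use two standard facts, valid for symmetric $F$ and $q\ge2$:
$$\|g^TFg-\operatorname{tr}F\|_q\le K\big(\sqrt q\,\|F\|_{\rm HS}+q\|F\|_{\rm op}\big),\tag{9}$$
$$d_W\big(g^TFg-\operatorname{tr}F,\ \mathcal N(0,2\|F\|^2_{\rm HS})\big)\le K\|F\|_{\rm op}.\tag{10}$$
The first is the Hanson–Wright inequality. The second is the $L^1$ Berry–Esseen theorem, applied after diagonalizing $F$.

Each entry of $r-r^\circ$ is a sum of at most three products of two Gaussian time averages, each of variance at most $Kn^{\kappa-1}$. Hence, for $2\le q\le8n^{1-2\kappa}$,
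$$\|r_{ij}-r_{ij}^\circ\|_q\le Kqn^{\kappa-1},\qquad\|r_{ij}\|_q\le K\sqrt{q/n}.\tag{11}$$

### B.2 A pathwise expansion

From now on blocks are indexed by unordered pairs, and $\gamma_{ij}$ denotes the true block. Put $s=\lambda N\varepsilon^2$, and write $\langle x\rangle=N^{-1}\sum_jx_j$. Define
$$u_i^2=\frac{|r_{ii}|^2+\lambda\sum_{j\ne i}|r_{ij}|^2}{1+s},\qquad U_i^2=u_i^2+\langle u^2\rangle,\qquad V_i=U_i^2+\langle U^4\rangle^{1/2}.$$

**Lemma 1.** *Assume (A1) and (A3). For every value of $r$, and every coordinate $a$ of $\xi_i$ or $b_{ij}$,*
$$|\hat\theta_a-\theta_{0,a}|\le K(U_i+U_j+|r_{ij}|),\qquad|(\hat\theta-\theta_0-Gr)_a|\le K(V_i+V_j+|r_{ij}|^2).$$
*Every row of $G$ has $\ell^1$ norm at most $K\sqrt D$.*

The lemma does not require $r$ to be small. This is why no condition on $N$ appears in Proposition 2-II.

*Proof. Step 1: elimination of $b$.* Let
$$A^+_{ij}=(A_{ij}^T\mathcal W_{ij}A_{ij})^{-1}A_{ij}^T\mathcal W_{ij},\qquad\Pi_{ij}=\mathcal W_{ij}(I-A_{ij}A_{ij}^+).$$
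By Proposition 1-I, these matrices and their derivatives up to order three are bounded by $K$. Also, $y^T\Pi_{ij}y$ is the squared $\mathcal W_{ij}$-distance from $y$ to the range of $A_{ij}$. Thus $\hat b_{ij}=A^+_{ij}(\hat\xi)\hat\gamma_{ij}$, and $\hat\xi$ minimizes
$$Q(\xi)=\sum_{i\le j}\lambda_{ij}\,\hat\gamma_{ij}^T\Pi_{ij}(\xi)\hat\gamma_{ij},\qquad\lambda_{ii}=1,\quad\lambda_{ij}=\lambda\ \ (i\ne j).$$
Let $Q_i$ be the sum of the terms that involve the index $i$. Define $Q^0$ and $Q_i^0$ by replacing $\hat\gamma$ with $\gamma$. Then
$$\tfrac12Q_i^0-K(1+s)u_i^2\le Q_i\le2Q_i^0+K(1+s)u_i^2.\tag{12}$$
The same holds for $Q$ and $Q^0$, with $\sum_iu_i^2$ in place of $u_i^2$.

*Step 2: growth of $Q^0$.* With $\delta=\xi-\xi_0$, we claim that
$$Q^0(\xi)\ge c(1+s)\sum_i|\delta_i|^2,\tag{13}$$
$$c|\delta_i|^2-K\langle|\delta|^2\rangle\le\frac{Q^0_i(\xi)}{1+s}\le K\big(|\delta_i|^2+\langle|\delta|^2\rangle\big).\tag{14}$$
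The upper bound holds because $A_{ij}$ is Lipschitz and $|b_{0,ij}|\le K\varepsilon$ for $i\neq j$. If $s\le\max(K_0,12)$, the lower bounds follow from the diagonal blocks, by Proposition 1-II.

Otherwise $N\ge12$ and the second alternative of (A3) holds. Call a pair good if $|C_{ij}|\ge\varepsilon/K_0$. By Proposition 1-III, a good pair contributes at least $c\lambda\varepsilon^2|\delta_i+\delta_j|^2$. We have
$$\sum_{i<j}|\delta_i+\delta_j|^2\ge(N-2)\sum_i|\delta_i|^2,$$
and the pairs that are not good account for at most $\frac{2N}3\sum_i|\delta_i|^2$. Since $N/3-2\ge N/6$, adding the diagonal blocks gives (13). Each $i$ belongs to at least $N/2$ good pairs, and $|\delta_i+\delta_j|^2\ge\frac12|\delta_i|^2-|\delta_j|^2$. This gives (14).

*Step 3: two comparisons.* Now let $\delta=\hat\xi-\xi_0$. The inequality $Q(\hat\xi)\le Q(\xi_0)$, with (12) and (13), gives
$$\langle|\delta|^2\rangle\le K\langle u^2\rangle.$$
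Next let $\xi'$ equal $\hat\xi$, except that its $i$-th component is $\xi_{0,i}$. Minimality gives $Q_i(\hat\xi)\le Q_i(\xi')$. By (12) and (14),
$$|\delta_i|^2\le K\big(u_i^2+\langle|\delta|^2\rangle\big)\le KU_i^2.\tag{15}$$

*Step 4: the Hessian.* Let $M=\nabla^2Q^0(\xi_0)$. By (13), $M\succeq c(1+s)I$. Its $2\times2$ blocks satisfy $\|M_{ii}\|\le K(1+s)$ and $\|M_{ij}\|\le Ks/N$ for $i\ne j$.

Suppose $Mx=(1+s)z$. Then $\langle|x|^2\rangle\le K\langle|z|^2\rangle$. Solving the $i$-th equation for $x_i$ gives
$$|x_i|\le K\big(|z_i|+\langle|x|\rangle\big)\le K\big(|z_i|+\langle|z|^2\rangle^{1/2}\big).\tag{16}$$

*Step 5: the first-order condition.* Let $\nabla_i$ be the gradient in $\xi_i$, and put $\delta_{ij}=|\delta_i|+|\delta_j|$. Define
$$\zeta_i=2\sum_j\lambda_{ij}\,\gamma_{ij}^T\nabla_i\Pi_{ij}(\xi_0)\,r_{ij},\qquad\chi_i=\lambda\sum_{j\ne i}r_{ij}^T\nabla_i\Pi_{ij}(\xi_0)\,r_{ij},$$
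$$\mathcal R_i=|\delta_i|^2+|r_{ii}|^2+\lambda\sum_{j\ne i}\big(\varepsilon^2\delta_{ij}^2+\varepsilon\delta_{ij}|r_{ij}|+\delta_{ij}|r_{ij}|^2\big).$$
Since $\nabla Q^0(\xi_0)=0$, Taylor's formula in each block gives
$$|\nabla_iQ(\hat\xi)-(M\delta+\zeta+\chi)_i|\le K\mathcal R_i.$$
If $\hat\xi_i$ is interior to $\mathcal K$, then $\nabla_iQ(\hat\xi)=0$. Otherwise $|\delta_i|\ge1/K_0$, and
$$|\nabla_iQ(\hat\xi)|\le K\Big(1+|r_{ii}|^2+\lambda\sum_{j\ne i}(\varepsilon^2+|r_{ij}|^2)\Big)\le K\mathcal R_i.$$
In both cases,
$$|(M\delta+\zeta+\chi)_i|\le K\mathcal R_i.\tag{17}$$
By (15) and the boundedness of $\mathcal K$, we have $\mathcal R_i+|\chi_i|\le K(1+s)U_i^2$. So (16) yields
$$|(\delta+M^{-1}\zeta)_i|\le KV_i.\tag{18}$$

*Step 6: conclusion.* Expand $\hat b_{ij}=A_{ij}^+(\hat\xi)(\gamma_{ij}+r_{ij})$ to first order. With (15) and (18), this gives both inequalities of the lemma, with some matrix $\tilde G$, independent of $r$, in place of $G$.

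To identify $\tilde G$, fix $N$ and let $r\to0$. Then $\hat\theta=\theta_0+\tilde Gr+O(|r|^2)$ is an interior point. The first-order condition of (2) becomes $J^T\mathcal W(r-J\tilde Gr)=O(|r|^2)$, so $\tilde G=G$.

Finally, $U_i\le K\sqrt D\,|r|_\infty$. Letting $r\to0$ in the first inequality gives the bound on the rows of $G$. ∎

### B.3 Proof of Proposition 2

*Proof of Proposition 2-(I).* We have $(1+\lambda N)/(1+s)\le D$. So (11) and Minkowski's inequality give $\|U_i\|_q\le K\sqrt{qD/n}$, and Lemma 1 gives the first claim. For the second, take $q=2+\log N$ and use $p^{1/q}\le K$. ∎

The same argument gives, for $4\le q\le8n^{1-2\kappa}$,
$$\max_a\|(\hat\theta-\theta_0-Gr)_a\|_{q/2}\le KqD/n.\tag{19}$$

*Proof of Proposition 2-(II).* By (11), (19) and the bound on the rows of $G$,
$$\sqrt n\,\mathbb E\big|v^T(\hat\theta-\theta_0-Gr^\circ)\big|\le K(D+\sqrt D\,n^\kappa)/\sqrt n.$$
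By (8), $\sqrt n\,v^TGr^\circ$ is a centered quadratic form whose matrix has operator norm at most $K\sqrt D\,n^{\kappa-1/2}$. By (10), it is within a distance of this order from $\mathcal N(0,v^TG\Gamma_nG^Tv)$.

This variance differs from $v^T\Sigma v$ by at most $KDn^{2\kappa-1}$. The standard deviations therefore differ by at most $K\sqrt D\,n^{\kappa-1/2}$, which also bounds the distance between the two normal laws. ∎

*Proof of Proposition 2-(III).* We first bound the variances by a Cramér–Rao argument. Let
$$\psi_i(x)=\frac{|1-e^{\mathrm ix}|^d|x|^{1/2-H_i}}{\alpha_i+\mathrm ix},\qquad\Psi=\operatorname{diag}(\psi_i),\qquad x_m=x+2\pi m.$$
The sequence $X$ has spectral density $f(x)=\sum_m\Psi(x_m)B_{x_m}\Psi(x_m)^*$ on $(-\pi,\pi]$. Since $B\succeq cI$, we have $f\succeq c\operatorname{diag}(f_{ii})$. Hence the $i$-th unit vector satisfies $|f^{-1/2}\mathbf e_i|^2\le K/f_{ii}$. We claim that
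$$\|f^{-1/2}(\partial_af)f^{-1/2}\|_{\rm HS}^2\le K(1+\log^2|x|).\tag{20}$$

If $a$ belongs to $b_{ij}$, only the entries $(i,j)$ and $(j,i)$ of $\partial_af$ are nonzero. They are bounded by $K\sqrt{f_{ii}f_{jj}}$, which gives (20).

If $a$ belongs to $\xi_i$, then $\partial_af=\mathbf e_iw^*+w\mathbf e_i^*$, with $w=\sum_m\overline{\partial_a\psi_i(x_m)}\,\Psi(x_m)B_{x_m}\mathbf e_i$. By Cauchy–Schwarz,
$$|f^{-1/2}w|^2\le B_{ii}\sum_m|\partial_a\psi_i(x_m)|^2\le K(1+\log^2|x|)f_{ii}.$$
In the last step, the terms with $m\ne0$ add up to at most $K|1-e^{\mathrm ix}|^{2d}\le Kf_{ii}$. This proves (20).

Row $a$ of $G$ defines a Hermitian matrix trigonometric polynomial $\Phi$ such that $(G\gamma(\theta))_a=\int_{-\pi}^\pi\operatorname{tr}(\Phi f_\theta)\,dx$. By (7) and Parseval's identity, $\Sigma_{aa}=4\pi\int\operatorname{tr}((\Phi f)^2)\,dx$. Since $GJ=I$, we also have $\int\operatorname{tr}(\Phi\,\partial_af)\,dx=1$. Cauchy–Schwarz and (20) now give $\Sigma_{aa}\ge c$.

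For the rectangles we use two known results. Let $\mathcal N\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\min_a\Sigma_{aa}\ge c$.

- *Stein kernel bound* (Chernozhukov et al., 2022). Let $S$ be a centered random vector and $\tau$ a random matrix such that $\mathbb E[S_a\phi(S)]=\sum_b\mathbb E[\tau_{ab}\partial_b\phi(S)]$ for smooth test functions $\phi$. Then
$$\sup_y|\mathbb P(S\le y)-\mathbb P(\mathcal N\le y)|\le K\big(\mathbb E\max_{a,b}|\tau_{ab}-\Sigma_{ab}|\big)^{1/2}\log p.$$
- *Nazarov's inequality* (Nazarov, 2003). For $t>0$, $\mathbb P(\mathcal N\le y+t)-\mathbb P(\mathcal N\le y)\le Kt\sqrt{\log p}$.

Both extend to rectangles by considering $(S,-S)$.

Let $\kappa=0$ and $\ell=\log(nN)$. We may assume $D^2\ell^5\le n$. Take $S=\sqrt n\,Gr^\circ$, so that $S_a=g^TF_ag-\operatorname{tr}F_a$. Gaussian integration by parts gives $\tau_{ab}=2g^TF_aF_bg$, whose mean is $\Sigma_{ab}+O(D/n)$. By (8) and Lemma 1,
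$$\|F_aF_b\|_{\rm HS}\le KD/\sqrt n,\qquad\|F_aF_b\|_{\rm op}\le KD/n.$$
So (9), with $q=2\ell$, gives $\mathbb E\max_{a,b}|\tau_{ab}-\Sigma_{ab}|\le KD\sqrt{\ell/n}$. The Stein kernel bound then proves the claimed estimate for $S$.

By (11), (19) with $q=8\ell$, Markov's inequality and a union bound,
$$|\sqrt n(\hat\theta-\theta_0)-S|_\infty\le KD\ell/\sqrt n$$
with probability at least $1-1/n$. By Nazarov's inequality this adds an error of at most $KD\ell^{3/2}/\sqrt n$, which is within the claimed bound. ∎

## Appendix C. Dimensionality

*Proof of Proposition 3-(I).* Fix $\xi$ and take $C=I$. Consider the $N$ models in which one $B_{ii}$ equals $1+t$ and the others equal $1$. Any two are at distance $t$ in $|\cdot|_\infty$, and their Kullback–Leibler divergence is at most $nt^2$. Fano's inequality, with $t=c\min(1,\sqrt{\log N/n})$ and $c$ small, gives the claim. ∎

For the other parts we must show that the leading bias coefficient does not vanish. Let $d=0$ and $\mathcal W_{12}=I$. Let $\gamma^*$ be the autocovariance of a component with parameters $\xi^*$ and $B_{ii}=1$. Put
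$$\Gamma^*=\Big(\sum_t\gamma^*(t)\gamma^*(t+k-l)\Big)_{k,l\in\pm\mathcal L},\qquad\mathfrak b(\xi^*)=\nabla_{\xi_1}\operatorname{tr}\big(\Gamma^*\Pi_{12}(\xi_1,\xi^*)\big)\Big|_{\xi_1=\xi^*}.$$

**Lemma 2.** *We have $\mathfrak b(\xi^*)\ne0$ for almost every $\xi^*\in(0,\infty)\times(0,\frac12)$.*

*Proof.* The bound (6) holds locally uniformly for complex parameters near the real ones. Hence $\mathfrak b$ is real analytic, and it suffices to show that $\mathfrak b\not\equiv0$.

The reflection $k\mapsto-k$ preserves $\Gamma^*$ and exchanges the ranges of $A_{12}(\xi_1,\xi_2)$ and $A_{12}(\xi_2,\xi_1)$. The trace is therefore symmetric in $(\xi_1,\xi_2)$. When $\xi_1=\xi_2=\xi$, the range is spanned by the even vector $u=(\operatorname{Re}I_k)_k$ and the odd vector $w=(\operatorname{Im}I_k)_k$, which are orthogonal. Consequently,
$$-2\mathfrak b(\xi^*)=\gamma^*(0)^2\,\nabla_\xi\big[\varrho(u)+\varrho(w)\big]_{\xi=\xi^*},\qquad\varrho(x)=\frac{x^T\big(\Gamma^*/\gamma^*(0)^2-I\big)x}{|x|^2}.$$

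Let $\xi^*=(\alpha,H)$, with $H$ fixed and $\alpha\to\infty$. Put $\omega=2-2H\in(1,2)$ and $\varsigma=\alpha^{-\omega}$. We have $I_0=\pi\alpha^{-2H}/(2\sin\pi H)$. On the ray $\arg z=\pi/4$ we have $|\alpha^2+z^2|\ge\alpha^2$. Hence, for $k\ge1$,
$$|\alpha^2I_k|\le Kk^{-\omega},\qquad\alpha^2I_k\to\Gamma(\omega)e^{\mathrm i\pi\omega/2}k^{-\omega},$$
with $K$ independent of $\alpha$. The derivatives in $H$ converge as well. It follows that, for some $c_H\ne0$,
$$\Gamma^*/\gamma^*(0)^2-I=c_H\varsigma\,(T_\omega+o(1)),\qquad(T_\omega)_{kl}=|k-l|^{-\omega}\mathbf 1_{k\ne l}.$$

The vector $u/u_0$ has $H$-derivative $O(\varsigma\log\alpha)$, so $\partial_H\varrho(u)=o(\varsigma)$. A scalar multiple of $w$ converges, together with its $H$-derivative, to the vector $w_\omega$ with entries $\operatorname{sgn}(k)|k|^{-\omega}$ (and $0$ at $k=0$). Thus $\partial_H\varrho(w)=-2c_H\varsigma\,(h(\omega)+o(1))$, where
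$$h(\omega)=\frac{2\dot w_\omega^TT_\omega w_\omega}{|w_\omega|^2}-\frac{2(w_\omega^TT_\omega w_\omega)(\dot w_\omega^Tw_\omega)}{|w_\omega|^4},\qquad\dot w_\omega=\partial_\omega w_\omega.$$

The function $h$ is analytic on all of $\mathbb R$. As $\omega\to\infty$,
$$w_\omega\to\mathbf e_1-\mathbf e_{-1},\qquad 2^\omega\dot w_\omega\to-(\log2)(\mathbf e_2-\mathbf e_{-2}),\qquad (T_\omega)_{kl}\to\mathbf 1_{|k-l|=1}.$$
So $2^\omega h(\omega)\to-2\log2$. By analyticity, $h(\omega)\ne0$ for some $\omega\in(1,2)$. For that value and large $\alpha$, we get $\mathfrak b(\xi^*)\ne0$. ∎

*Proof of Proposition 3-(II).* Fix $\xi^*$ with $\mathfrak b(\xi^*)\ne0$. Constants may now depend on $\xi^*$. Put
$$t=D/n,\qquad m=\max_i\|\delta_i\|_2,\qquad\bar m=\max_i|\mathbb E\delta_i|.$$
Note that $\varepsilon^2D\le2$ and $\lambda N/(1+s)=D-1$. By (6), (7) and (11), for $j\ne1$,
$$n\,\mathbb E\,r_{1j}r_{1j}^T=\Gamma^*+O(\varepsilon^2+n^{-1/2}).$$
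For large $D$ and $n$, it follows that $|\mathbb E\chi_1|/(1+s)\ge ct$. The other terms of (17) satisfy
$$\frac{|\mathbb E(M\delta)_1|}{1+s}\le K\bar m,\qquad\frac{|\mathbb E\zeta_1|}{1+s}\le\frac{K\sqrt D}n,\qquad\frac{\mathbb E\mathcal R_1}{1+s}\le K\Big(\frac1n+m^2+m\sqrt t+mt\Big).$$
For large $D$, the terms $\sqrt D/n$ and $1/n$ are absorbed by $ct$. Taking expectations in (17) therefore gives
$$ct\le\bar m+m^2+m\sqrt t+mt.\tag{21}$$
If $m\le c'\min(1,t)$ with $c'\le1$, the right side is at most $4c't$. This proves the first claim.

For the second claim we need a better upper bound on $m$. For distinct $i,j,l$, (6) and (7) show that the covariances between $r^\circ_{ij}$ and $r^\circ_{il}$ are $O(\varepsilon/n)$. Therefore
$$\frac{\|\zeta_i\|_2^2}{(1+s)^2}\le K\,\frac{1+\lambda^2\varepsilon^2(N+N^2\varepsilon)}{n(1+s)^2}+\frac{KD}{n^2}\le K\Big(\frac{1+\varepsilon D}n+t^2\Big).$$
Since $\varepsilon D\le\sqrt{2D}$, (16) and (19) give
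$$m\le K(D^{1/4}n^{-1/2}+t)=K\sqrt t\,(D^{-1/4}+\sqrt t).$$
For large $D$ and small $t$, the last three terms of (21) then add up to less than $ct/2$. Hence $\bar m\ge ct/2$. The statement about Proposition 2-II follows because $d_W$ dominates the difference of the means. ∎

*Proof of Proposition 3-(III).* Here $D=N+1$. Both conditions are sufficient by Proposition 2. Since $\mathcal K$ is bounded, consistency is equivalent to $m\to0$. By part II, this forces $N=o(n)$.

Since $\varepsilon=0$, the matrix $M$ is block diagonal and $\zeta_i$ involves only $r_{ii}$. So the covariance of $\xi_i$ given by $\Sigma$ is bounded, and (19) gives
$$\|\delta_i\|_4\le K\min(1,n^{-1/2}+t).$$
If $N\ne o(\sqrt n)$, pass to a subsequence along which $N/\sqrt n$ has a limit in $(0,\infty]$.

If the limit is finite, $\sqrt n\,\delta_i$ is bounded in $L^4$. By part II, for a suitable $i_n$ its mean stays away from zero. It therefore has no centered limit.

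If the limit is infinite, part II gives $i_n$ with $\|\delta_i\|_2\ge c\min(1,t)\ge c'\|\delta_i\|_4$. By the Paley–Zygmund inequality, $|\delta_i|\ge\frac c2\min(1,t)$ with probability bounded away from zero. Thus $\sqrt n\,\delta_i$ is not tight. ∎

## Appendix D. Fixed dimension and long memory

*Proof of Proposition 4.* Constants may depend on $N$ and $\theta_0$. Let $\bar X^i$ be any of the time averages appearing in $r-r^\circ$. By (6) and (7),
$$\operatorname{Var}r_{ij}^\circ(k)\le\frac Kn\sum_{t=1}^nt^{2H_{ij}-4},\qquad\operatorname{Var}\bar X^i\le\frac Kn\sum_{t=1}^nt^{2H_i-2}.\tag{22}$$
Hence $r\to0$ in probability. With probability tending to one, minimality gives $|\gamma(\hat\theta)-\gamma(\theta_0)|\le K|r|$. Then (3) gives consistency, and the first-order condition gives
$$\hat\theta-\theta_0=Gr+o_{\mathbb P}(|r|).$$
It remains to find the limit law of $r$.

*(I).* By (8), (10), (11) and $\Gamma_n\to\Gamma$, we have $\sqrt n\,r\overset d\to\mathcal N(0,\Gamma)$.

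*(II).* For $d=0$, dominated convergence on the ray used for (6) gives
$$k^{2-H_{ij}}I_k\to\frac{\Gamma(2-H_{ij})\,e^{\mathrm i\pi(2-H_{ij})/2}}{\alpha_i\alpha_j}\qquad(k\to\infty).\tag{23}$$
When $H^*=3/4$, each $|t|^{1/2}\gamma_{ij}(t)$ therefore has finite limits as $t\to\pm\infty$. By (7), $\Gamma_n/\log n$ converges. Since $\|T_i\|_{\rm op}\le K\sqrt n$, the quadratic forms in $\sqrt{n/\log n}\,r^\circ$ have operator norm $O((\log n)^{-1/2})$. By (10) they are jointly asymptotically normal. Finally, $r-r^\circ=O_{\mathbb P}(n^{-1/2})$ by (22).

*(III).* Write $H=H^*$. By (22), $n^{2-2H}r_{ij}\to0$ in probability unless $H_i=H_j=H$. For such a pair, use the representation $X_t^i=\int e^{\mathrm itx}\psi_i(x)Z_i(dx)$. Apply the product formula and the scaling relation $Z(dx/n)\overset d=n^{-1/2}Z(dx)$. Jointly in law, $n^{2-2H}r^\circ_{ij}(k)$ is then the double integral of
$$g_n(x,y)=\frac{e^{\mathrm ikx/n}\,|xy|^{1/2-H}}{(\alpha_i+\mathrm ix/n)(\alpha_j+\mathrm iy/n)}\cdot\frac1{n-|k|}\sum_te^{\mathrm it(x+y)/n}.$$
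These kernels converge pointwise to $g_\infty=\varphi(x+y)|xy|^{1/2-H}/(\alpha_i\alpha_j)$.

The Fourier transform of $|x|^{1-2H}$ is $a_H|u|^{2H-2}$, where $a_H=2\Gamma(2-2H)\cos(\pi(1-H))$. By (23) and a Riemann sum,
$$\|g_n\|^2_{L^2}=\frac{n^{4-4H}}{(n-|k|)^2}\sum_{t,t'}\frac{\gamma_{ii}(t-t')\gamma_{jj}(t-t')}{B_{ii}B_{jj}}\ \longrightarrow\ \frac{a_H^2}{\alpha_i^2\alpha_j^2}\int_0^1\!\!\int_0^1|u-u'|^{4H-4}du\,du'=\|g_\infty\|_{L^2}^2.$$
Pointwise convergence and convergence of the norms imply $g_n\to g_\infty$ in $L^2$. Hence the double integrals converge.

The same argument, under the same rescaling, shows that each $n^{1-H}\bar X^i$ converges to $L_i/\alpha_i$. The three products in $r-r^\circ$ therefore contribute $-L_iL_j/(\alpha_i\alpha_j)$ in total. Thus $n^{2-2H}r\overset d\to\mathcal Z$.

Finally, let $\mathcal W$ be diagonal and $H_i=H$. We have $(J^T\mathcal WJ)G\mathcal Z=J^T\mathcal W\mathcal Z$. The coordinate of this vector corresponding to $b_{ii}$ is a positive multiple of $\mathcal Z_{ii}(0)$, because $\gamma_{ii}(k)>0$ when $H_i>1/2$. Up to an additive constant, $\alpha_i^2\mathcal Z_{ii}(0)$ is a double integral with the nonzero kernel
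$$\big(\varphi(x+y)-\varphi(x)\varphi(y)\big)|xy|^{1/2-H}.$$
Such a variable has a strictly positive fourth cumulant. Hence $G\mathcal Z$ is not Gaussian. ∎
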